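# Analytical Limits on Accelerating DCA by the Choice of DC Decomposition for Gaussian RBF Support Vector Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakimoto, Omae and Takahashi gave an explicit difference of convex functions (DC) decomposition for the prediction function of a trained support vector regression model with the Gaussian kernel (RBF-SVR). We determine how much the DC algorithm (DCA) can gain from a different decomposition. Let $\delta$ be the stationarity tolerance, let the dimension $d\ge2$ be $(\theta+o(1))\log(1/\delta)/\log\log(1/\delta)$, and put $\bar\theta=\min\{\theta,1\}$. We construct trained models on which every differentiable decomposition, even one tailored to the model and the initial point, needs $\delta^{-1-\bar\theta+o(1)}$ iterations. The explicit decomposition never needs more, either on the unit cube or without constraints. If an arbitrary new decomposition may be chosen at every iteration, the lower bound becomes $\delta^{-1/3-\bar\theta+o(1)}$, and we show that it is attained in the unconstrained case. The optimal exponents are thus $1$ and $1/3$ in the plane, and they reach $2$ and $4/3$ already in sublogarithmic dimension.

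## 1 Introduction

A regression model is often minimized in place of an objective that is expensive to evaluate. For RBF-SVR, this means minimizing a signed sum of Gaussians. Kakimoto, Omae and Takahashi [1] decomposed this sum as $G-H$ by adding a quadratic with parameter $\rho$. They bounded the curvature of both components in terms of $\rho$, the kernel parameter $\gamma$ and the dual-coefficient sum $C_\alpha$. In two-dimensional experiments they observed roughly linear convergence, with iteration counts that grow with $C_\alpha\rho$. They left the best choice of $\rho$ open.

Their decomposition appears to leave much room for improvement. It adds the same curvature at every point and in every direction, and it ignores cancellation between support vectors. We therefore ask what the best of all decompositions can achieve, when it is chosen with full knowledge of the model and the initial point. The worst-case iteration count is $\delta^{-E+o(1)}$, with $E$ as follows.

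| Decomposition | Fixed $d\ge2$ | $d\sim\theta\,\frac{\log(1/\delta)}{\log\log(1/\delta)}$ |
|---|---|---|
| That of [1] | $1$ | $1+\min\{\theta,1\}$ |
| Best fixed differentiable one | $1$ | $1+\min\{\theta,1\}$ |
| Best choice at every iteration | $1/3$ | $1/3+\min\{\theta,1\}$ |

All bounds hold on both the unit cube and $\mathbb R^d$, except the upper bound in the last row, which we prove on $\mathbb R^d$.

We make three contributions. First, we construct a trained model that is hard for all differentiable decompositions at once (Theorem 4.4). It remains hard if the decomposition is replaced $\delta^{-s}$ times, for any $s<\min\{\theta,1\}$. Second, we show that the decomposition of [1] attains this exponent throughout the range of dimensions (Theorem 5.2). Third, we show that without constraints, unrestricted adaptation lowers the exponent by exactly $2/3$ (Theorems 4.5 and 5.5). The hypothesis $d\ge2$ is necessary, since on an interval a suitable fixed decomposition needs only $O(\log(1/\delta))$ iterations (Proposition 5.6).

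## 2 Related Work

The convergence theory of DCA goes back to Pham Dinh and Le Thi [2]. For general smooth components, the $O(\delta^{-2})$ bound and its tightness are studied in [3, 4], and more recently by Gratton and Toint [5] and An [6]. These lower bounds concern a prescribed pair $(G,H)$. The objectives in [5] and [6, Theorem 4.1] are in fact convex, and their iterates travel an unbounded distance as $\delta\to0$. They do not limit other decompositions, nor do they apply to Gaussian sums on a bounded domain.

How to choose the decomposition is a long-standing question [7]. Ahmadi and Hall [8] compute undominated decompositions of polynomials. Niu [9] compares decompositions through the metrics they induce, and Bonet et al. [10] give other decompositions of the Gaussian kernel. Our starting point is the known interpretation of DCA as a Bregman proximal method [11], together with the three-point identity of Chen and Teboulle [12]. We use them to obtain inequalities in which the decomposition no longer appears.

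Several other ingredients have precedents. Long valleys defined by chained Chebyshev equations are due to Nesterov. Jarre [13] proved that polygonal descent paths in such a valley need exponentially many segments, and Theorem 4.5 is a bound of that kind. Recovering polynomials from tightly clustered Gaussians is related to the flat limit of RBF interpolation [14]. Our upper bounds use Yomdin's quantitative Sard theorem [15], proved by the talweg method of D'Acunto and Kurdyka [16]. A decrease of order $\|\nabla f\|^{4/3}$ from a cubic Taylor model is familiar from Birgin et al. [17]. Here it must be achieved by DCA steps, which cannot cross any barrier.

A long valley alone does not prove Theorem 4.4. A tailored decomposition might keep the iterates high on the valley walls, where gradients are large. The main new device is a sequence of small convex pockets that force every fixed differentiable decomposition back down.

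## 3 Preliminaries

Fix $\gamma>0$ and write $\Lambda=\log(1/\delta)$. Throughout, $\delta$ is sufficiently small and $d=d(\delta)$ satisfies
$$
\frac{d\log\Lambda}{\Lambda}\to\theta\in[0,\infty),\qquad \bar\theta=\min\{\theta,1\}.
$$
In particular $d\le\Lambda$. We assume $d\ge2$ except in Section 5.3. Derivatives are measured in Euclidean operator norms.

### 3.1 Prediction Functions of Trained Models

Let $\phi_c(x)=e^{-\gamma\|x-c\|^2}$ and $\Omega_0=[-\frac12,\frac12]^d$. Up to its bias, an RBF-SVR model with distinct inputs $x_i\in\Omega_0$ has the prediction function
$$
f=\sum_i a_i\phi_{x_i},\qquad \sum_i a_i=0,\qquad C_\alpha=\sum_i|a_i|.
$$
Multiplying $f$ and its DC components by a positive constant does not change the iterates. We therefore normalize $C_\alpha=1$ and denote the resulting class by $\mathcal F_d$. For general $C_\alpha$, replace $\delta$ by $\delta/C_\alpha$.

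Every $f\in\mathcal F_d$ is a trained model. Given SVR hyperparameters $C\ge1$ and $\varepsilon>0$, assign to $x_i$ the label $f(x_i)+\varepsilon\operatorname{sgn}a_i$. The multipliers $\alpha_i=\max\{a_i,0\}$ and $\alpha_i^*=\max\{-a_i,0\}$ satisfy the KKT conditions with zero bias and zero slacks, and the optimal weight vector is unique.

We have $|f|\le\frac12$ on $\mathbb R^d$ and $|f(z)|\le e^{\gamma\|\operatorname{Im}z\|^2}$ on $\mathbb C^d$. Gaussian decay and Cauchy's estimates give two facts.

- **(F1)** A constant $M\ge1$, depending only on $\gamma$, bounds the derivatives of $f$ of orders $1$ to $4$.
- **(F2)** All points with $\|\nabla f\|>\delta$ have norm at most $\ell=O(\sqrt\Lambda)$. On the ball of radius $\ell+1$, a Taylor polynomial $P_f$ of degree $D=O(\Lambda)$ is within $\delta^4$ of $f$ in the $C^2$ norm.

For the last claim, note that the homogeneous Taylor term of degree $j$ is at most $\exp(\gamma e^2(\ell+2)^2-j)$ on the complex ball of radius $\ell+2$.

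### 3.2 DC Decompositions and Iteration Counts

The feasible set $\Omega$ is $\Omega_0$ or $\mathbb R^d$. A decomposition is a pair of finite convex functions on $\Omega$ with $f=G-H$. A DCA step is
$$
s^{t}\in\partial H(x^{t}),\qquad x^{t+1}\in\operatorname*{arg\,min}_{x\in\Omega}\{G(x)-\langle s^{t},x\rangle\}.
$$
The decomposition is *differentiable* if $H$ is, and then $s^t=\nabla H(x^t)$. The decomposition of [1] is
$$
H_\rho=\frac\rho2\|x\|^2-\sum_{a_i>0}a_i\phi_{x_i},\qquad G_\rho=f+H_\rho,
$$
with a fixed $\rho>2\gamma e^{-3/2}$. Both components are strongly convex on $\mathbb R^d$, and their gradients are Lipschitz with constant $L=\rho+\gamma$ [1, Theorems 4.2 and 4.3].

A stopping rule based on step length cannot compare decompositions, because adding a large quadratic to both components triggers it at once. We instead use the residual $\operatorname{res}(x)$, the distance from $-\nabla f(x)$ to the normal cone of $\Omega$ at $x$. The *count* of a run is the first $t$ with $\operatorname{res}(x^t)\le\delta$, or $\infty$ if there is none. We take the supremum, over $f\in\mathcal F_d$ and $x^0\in\Omega$, of three quantities:

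- the count for $(G_\rho,H_\rho)$, which gives $N_\rho$;
- the least count over all runs of all differentiable decompositions, which gives $N_{\rm fix}$;
- the least count when any decomposition and subgradient may be chosen at each step, which gives $N_{\rm ad}$.

Clearly $N_{\rm ad}\le N_{\rm fix}\le N_\rho$.

### 3.3 Inequalities Independent of the Decomposition

Join consecutive iterates by segments to obtain a path $x(t)$, $t\ge0$.

**Lemma 3.1 (Constraints on DCA Paths).** Let $f$ be of class $C^2$.

(a) For arbitrary decompositions, $f(x(t))$ is nonincreasing.

(b) Suppose $x^a,\dots,x^b$ are interior points generated by one differentiable decomposition. Then
$$
\max\Big\{0,\;2f\big(\tfrac{x^a+x^b}2\big)-f(x^a)-f(x^b)\Big\}\le\sum_{t=a+1}^b\langle\nabla f(x^t),x^a-x^t\rangle .
$$

(c) Suppose that during $[t_1,t_2]$ one differentiable decomposition is used, and the path lies in an interior ball on which $\nabla^2f\succeq\lambda I\succ0$. With $\Delta=f(x(t_1))-f(x(t_2))$,
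$$
\|x(t_2)-x(t_1)\|\le\big(2\log_2(t_2-t_1+1)+6\big)\sqrt{\Delta/\lambda}.
$$

*Proof.* (a) On the segment from $x^t$ to $x^{t+1}$, the convex function $G-\langle s^t,\cdot\rangle$ is minimal at the end, so it is nonincreasing. The convex function $H-\langle s^t,\cdot\rangle$ is minimal at the start, so it is nondecreasing. Their difference is $f$.

(b) Optimality gives $s^{t-1}-s^t=\nabla f(x^t)$. Put $D_t=H(x^a)-H(x^t)-\langle s^t,x^a-x^t\rangle\ge0$. By convexity,
$$
D_t-D_{t-1}=\big[H(x^{t-1})+\langle s^{t-1},x^t-x^{t-1}\rangle-H(x^t)\big]+\langle s^{t-1}-s^t,x^a-x^t\rangle\le\langle\nabla f(x^t),x^a-x^t\rangle .
$$
Since $D_a=0$, the sum in (b) is at least $D_b$. Next, $\tilde H=H-H(x^b)-\langle s^b,\cdot-x^b\rangle$ is nonnegative and $f+\tilde H$ is convex. At the midpoint, therefore, $2f\le2(f+\tilde H)\le f(x^a)+D_b+f(x^b)$.

(c) Let $a<b$ be integers in $[t_1,t_2]$. Strong convexity bounds each summand in (b) by $\Delta-\frac\lambda2\|x^t-x^a\|^2$. Hence the mean of $\|x^t-x^a\|^2$ over $a<t\le b$ is at most $2\Delta/\lambda$. Some $t\ge(a+b)/2$ thus has $\|x^t-x^a\|\le2\sqrt{\Delta/\lambda}$. Replacing $a$ by $t$ and repeating, we reach $b$ in at most $\log_2(b-a)+1$ rounds. At most two partial segments remain. By (a) and strong convexity, each has length at most $\sqrt{2\Delta/\lambda}$. ∎

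By (b), passing around a hill takes many iterations when gradients are small. By (c), crossing a strongly convex region forces a decrease in $f$, almost regardless of the number of steps taken.

## 4 Lower Bounds for Arbitrary Decompositions

Section 4.1 constructs two models that share one long valley. Section 4.2 uses the first against fixed decompositions, and Section 4.3 uses the second against adaptive ones.

### 4.1 Construction of the Models

Fix integers $k\ge1$ and $p\ge10$. They will tend to infinity after $\delta\to0$. Implied constants may depend on $k,p,\gamma$, and $X\lesssim Y$ means $X\le\Lambda^{O(1)}Y$. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. Set
$$
m=\lfloor\Lambda/\log^3\Lambda\rfloor,\quad B=m^k,\quad \eta=\delta^{1/(2p+4)},\quad\sigma=\eta^{2p},\quad\omega=\eta^{1/(4p)},\quad \kappa=e^{-\log^2\Lambda}.
$$
Both $\eta$ and $\omega$ are smaller than every fixed power of $1/\Lambda$. Let $n\ge1$ be the largest integer such that $2+(n-1)(k+1)\le d$ and $Q:=B^{n-1}\le\eta/\sigma$. Then
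$$
\frac{\log Q}{\Lambda}\to\min\Big\{\frac{k\theta}{k+1},\frac{2p-1}{2p+4}\Big\}.\tag{1}
$$

Split $\xi\in\mathbb R^d$ into points $z_1,\dots,z_n\in\mathbb C=\mathbb R^2$, real coordinates $y_{j,i}$ with $1\le j<n$ and $1\le i<k$, and a vector $\zeta$ of remaining coordinates. Write $y_{j,0}=\operatorname{Re}z_j$. Using the Chebyshev polynomials $T_m$ and $U_{m-1}$, put
$$
Z_j=T_m(y_{j,k-1})+\mathrm i\,(\operatorname{Im}z_j)\prod_{i=0}^{k-1}U_{m-1}(y_{j,i}).
$$
Let $R:\mathbb R^d\to\mathbb R^{d-1}$ have the components
$$
R_j=|z_j|^2-1,\qquad R_{j,i}=y_{j,i}-T_m(y_{j,i-1}),\qquad R_j^{\rm a}=\operatorname{Im}(z_{j+1}\overline{Z_j}),\qquad\zeta .
$$
If the first two groups vanish, then $Z_j=z_j^B$. Thus $R$, although of degree only $O(m)$, vanishes on a curve along which $z_n$ turns $Q$ times as fast as $z_1$.

Let $\xi^0$ be the point with all $z_j=y_{j,i}=1$ and $\zeta=0$. The *valley* $V$ is the component of $\{\|R\|<\omega,\ \operatorname{Re}z_1>0\}$ containing $\xi^0$. The following lemma is proved in Appendix A.

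**Lemma 4.1 (Geometry of the Valley).** There is a smooth branch $\psi$ of $\arg z_n$ on $V$, with $\psi(\xi^0)=0$, such that the following hold for $\tau=Q\sin(\psi/Q)$.

(i) $V\subset[-2,2]^d$. On $V$, we have $|\operatorname{Arg}z_1-\psi/Q|\lesssim\omega$, and the derivatives of $R$ and $\tau$ of orders $1$ to $4$ are $\lesssim1$.

(ii) On $V$, $\|h\|\lesssim\|DR\,h\|+|D\psi\,h|$ for all $h\in\mathbb R^d$.

(iii) Some polynomial $\tilde\tau$ of degree $O(m)$ satisfies $\|\tilde\tau\|_1\le Qe^{O(m)}$, $\|\tilde\tau-\tau\|_{C^2(V)}\le Q\delta^3$, and $|\tilde\tau|\lesssim Q$ on $\operatorname{conv}V$.

With $v=\operatorname{Im}z_n$ and $w=1+v^2/\eta^2$, define two kinds of walls:
$$
W_1=w\,\|R\|^{2p},\qquad W_2=\|R\|^2 .
$$
The high power in $W_1$ keeps gradients small near the valley floor. The factor $w$ creates a convex pocket each time $v$ vanishes.

**Proposition 4.2 (Realization as a Trained Model).** For $W\in\{W_1,W_2\}$ there are $f\in\mathcal F_d$, with $\delta^{-o(1)}$ support vectors, and $0<A\le\eta^{-2}\delta^{-o(1)}$ such that $F(\xi)=Af(\kappa\xi)$ satisfies
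$$
\|F-(W-\sigma\tau)\|_{C^2(V)}\le\delta^2,\qquad F\ge W-o(1)\ \text{ on }\operatorname{conv}V.\tag{2}
$$

*Proof.* The polynomial $P=W-\sigma\tilde\tau$ has degree $O(m)$, and $\|P\|_1\le\eta^{-2}e^{O(m)}\le\delta^{-1}$. Apply Lemma B.1 to $P/\|P\|_1$ and multiply the resulting Gaussian sum by $\|P\|_1$. Write the product as $Af$ with $f\in\mathcal F_d$. Then $F$ is within $\delta^3$ of $P$ in $C^2([-2,2]^d)$. Now (2) follows from Lemma 4.1(iii) and $\sigma Q\le\eta$. ∎

DCA commutes with these rescalings, and $\kappa V$ lies in the interior of $\Omega$. We start at $x^0=\kappa\xi^0$ and study the corresponding path $\xi(t)$ for $F$.

**Proposition 4.3 (Traversal of the Valley).** For either model and arbitrary decompositions, a run with finite count $N$ reaches $\psi=Q$ before time $N$. Until it first does so, it stays in $V$ with $\|R\|\le\omega/2$, $\operatorname{Re}z_1\ge\frac12$ and $\psi>-1$, and $F$ decreases by at most $2\sigma Q$.

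*Proof.* While the path is in $V$ with $-1\le\psi\le Q$, Lemma 3.1(a) and (2) give
$$
0\le W\le\sigma\tau+2\delta^2\le2\eta .
$$
Hence $\|R\|\le\omega/2$ and $\psi\ge-o(1)$. Lemma 4.1(i) gives $\operatorname{Re}z_1\ge\cos1-o(1)>\frac12$. So the path can leave this region only through $\psi=Q$. The bound on the decrease follows from $F(\xi^0)\le\delta^2$ and $F\ge-\sigma Q-\delta^2$.

It remains to show that $\|\nabla f\|>\delta$ in this region. By Lemma 4.1(ii), $(r,\psi)=(R,\psi)$ are local coordinates whose inverse Jacobian has norm $\lesssim1$. In these coordinates $w=1+\eta^{-2}(1+r_n)\sin^2\psi$. For both walls, direct differentiation gives
$$
\langle r,\partial_rW\rangle\ge W,\qquad|\partial_\psi W|\le2W/\eta,\qquad\partial_r\tau=0,\qquad\partial_\psi\tau\ge\tfrac12 .
$$
If $W\ge\sigma\eta/8$, then $\|\partial_r(W-\sigma\tau)\|\ge\sigma\eta/8$. Otherwise $\partial_\psi(W-\sigma\tau)\le-\sigma/4$. Thus $\|\nabla F\|\gtrsim\sigma\eta$, and
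$$
\|\nabla f\|\ge\|\nabla F\|/A\ge\sigma\eta^3\delta^{o(1)}=\delta^{1+o(1)}/\eta>\delta .\qquad∎
$$

### 4.2 Fixed Differentiable Decompositions

**Theorem 4.4 (Lower Bound for Every Differentiable Decomposition).** For $\Omega\in\{\Omega_0,\mathbb R^d\}$,
$$
N_{\rm fix}\ge\delta^{-1-\bar\theta+o(1)}.
$$
For each fixed $s<\bar\theta$, the bound also holds if the differentiable decomposition may be replaced up to $\delta^{-s}$ times.

*Proof.* Use the model with $W=W_1$, and consider a run with count $N$ and at most $Q/16$ replacements. We show that
$$
N\gtrsim Q\eta^7/\sigma.\tag{3}
$$
We may assume $N\le\delta^{-2}$, since otherwise (3) holds.

Let $J=\lceil Q/4\rceil$. For $0\le j<J$, let *phase $j$* run from the first time $\psi=\pi j$ to the first time $\psi=\pi j+1$. These phases are disjoint, and $\pi j+1\le Q$. By Proposition 4.3, $F$ decreases by more than $16\sigma$ in at most half of them. So at least $J/4$ phases contain no replacement and have decrease at most $16\sigma$. Fix such a phase $[t_1,t_2]$.

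*Step 1: the phase starts near the floor.* Put $\xi_*=\xi(t_1)$ and $r_*=\|R(\xi_*)\|$. We claim that
$$
r_*^{2p}\lesssim\sigma\eta^{-6}.\tag{4}
$$
This is clear if $r_*<\eta$, so assume $\eta\le r_*\le\omega/2$. At $\xi_*$ we have $v=0$, $w=1$ and $\nabla w=0$. Also $|D\psi\,h|\le2|h_v|$ there, where $h_v$ is the $v$-component of $h$. Therefore
$$
\nabla^2W_1(\xi_*)[h,h]\ge2\eta^{-2}r_*^{2p}h_v^2+2p\,r_*^{2p-2}\|DR\,h\|^2-\Lambda^{O(1)}r_*^{2p-1}\|h\|^2\gtrsim r_*^{2p-2}\|h\|^2,
$$
where the last step uses Lemma 4.1(ii).

The ball $\mathcal B$ of radius $\eta^3$ about $\xi_*$ lies in $V$, and on it $\|R\|\le2r_*$ and $|v|\le\eta$. For $i\le3$, the $i$th derivatives of $w$ and of $\|R\|^{2p}$ on $\mathcal B$ are $\lesssim\eta^{-i}$ and $\lesssim r_*^{2p}\eta^{-i}$, respectively. Hence $\|D^3W_1\|\lesssim r_*^{2p}\eta^{-3}$, and $\nabla^2W_1$ varies by $\lesssim r_*^{2p}$ on $\mathcal B$. Moreover, $\|\nabla^2(F-W_1)\|\lesssim\sigma\le r_*^{2p}$. Since $r_*^{-2}$ exceeds every fixed power of $\Lambda$,
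$$
\nabla^2F\succeq r_*^{2p}I\quad\text{on }\mathcal B.
$$
The path leaves $\mathcal B$ during the phase. Lemma 3.1(c), applied up to the first exit, gives $\eta^3\lesssim(16\sigma/r_*^{2p})^{1/2}$. This is (4).

*Step 2: gradients are small throughout the phase.* During the phase, $\tau\le\tau(\xi_*)+1$. By monotonicity of $F$,
$$
W_1\le r_*^{2p}+\sigma+2\delta^2\lesssim\sigma\eta^{-6}.
$$
Since $\|\nabla w\|\le w/\eta$, we have $\|\nabla W_1\|\lesssim W_1/\eta+w\|R\|^{2p-1}$. The last term is at most $W_1/\eta$ if $\|R\|\ge\eta$, and at most $5\sigma\eta^{-3}$ otherwise. Thus $\|\nabla F\|\lesssim\sigma\eta^{-7}$ along the phase.

*Step 3: the phase passes around a hill.* A segment in $V$ projects into the annulus $\big||z_n|^2-1\big|<\omega$, so $\psi$ changes by $O(\sqrt\omega)$ along it. For $a=\lceil t_1\rceil$ and $b=\lfloor t_2\rfloor$ we therefore have $a<b$ and $\psi(\xi^b)-\psi(\xi^a)=1+o(1)$.

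At the midpoint of $\xi^a$ and $\xi^b$, we get $1-|z_n|^2=\sin^2\frac12+o(1)>\frac15$. By (2), $F\ge5^{-2p}-o(1)$ there, whereas $F(\xi^a),F(\xi^b)\le\delta^2$. Lemma 3.1(b), Step 2 and $\operatorname{diam}V\le4\sqrt d$ now give
$$
1\lesssim(b-a)\,\sigma\eta^{-7}.
$$

Summing over at least $J/4$ phases proves (3). We have $\eta^7/\sigma=\delta^{-(2p-7)/(2p+4)}$. By (1), the exponent in (3) tends to $1+\bar\theta$ as $k,p\to\infty$. Finally, if $s<\bar\theta$, then $\delta^{-s}\le Q/16$ for large $k,p$ and small $\delta$. ∎

The proof assumes no curvature bound on $G$ or $H$. It therefore covers every admissible $\rho$, anisotropic and position-dependent convexifications, and all differentiable undominated decompositions.

### 4.3 Decompositions Chosen at Every Iteration

**Theorem 4.5 (Lower Bound under Adaptation).** For $\Omega\in\{\Omega_0,\mathbb R^d\}$,
$$
N_{\rm ad}\ge\delta^{-1/3-\bar\theta+o(1)}.
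$$

*Proof.* Use the model with $W=W_2$. Take a segment in $V$ of length $h$ and unit direction $u$, and let $u_n$ be the $z_n$-component of $u$. Let $g$ be the restriction of $W_2-\sigma\tau$ to the segment, and let primes denote derivatives along it. We claim that $\max g-\min g\gtrsim h^4$.

By Lemma 4.1, some $K$ with $4\le K\lesssim1$ bounds the derivatives of $R$ and satisfies $1\le K(\|R'\|+|u_n|)$. The component $R_n$ gives $\|R''\|\ge2|u_n|^2$. Up to errors $\lesssim\omega$,
$$
g''=2\|R'\|^2,\qquad g''''=6\|R''\|^2+8\langle R',R'''\rangle .
$$
Consider the initial piece of length $h_0=\min\{h,K^{-9}\}\gtrsim h$. There are two cases.

- If $\|R'(0)\|\ge K^{-7}$, then $\|R'\|\ge K^{-7}/2$ on this piece, so $g''\gtrsim1$.
- Otherwise $\|R'\|\le2K^{-7}$ on it and $|u_n|\ge1/(2K)$. Then $g''''\ge\frac32K^{-4}-16K^{-6}-\Lambda^{O(1)}\omega\gtrsim1$.

A second difference with step $h_0/2$, or a fourth difference with step $h_0/4$, proves the claim.

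Now consider a run with count $N\le Q\sigma^{-1/3}$. Up to $\psi=Q$, its path consists of at most $N$ segments. Their lengths $h_t$ sum to at least $Q/2$, because $\|\nabla\psi\|\le2$. Since $F$ is monotone on each segment, its decrease there equals its oscillation. The claim, (2) and Proposition 4.3 give
$$
\sum_th_t^4\lesssim2\sigma Q+2N\delta^2\le4\sigma Q.
$$
Hölder's inequality yields $Q\lesssim N^{3/4}(\sigma Q)^{1/4}$. Hence every run has $N\gtrsim Q\sigma^{-1/3}$. Apply (1) and let $k,p\to\infty$. ∎

This proof uses only Lemma 3.1(a). The bound thus holds for every method whose objective is nonincreasing along each step.

## 5 Matching Upper Bounds

Both upper bounds follow from one packing estimate. Section 5.1 applies it to the decomposition of [1], and Section 5.2 applies it to adaptive decompositions. Section 5.3 treats dimension one.

### 5.1 Optimality of the Explicit Decomposition

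**Proposition 5.1 (Packing of Near-Critical Values).** Fix $c>0$ and $q\in[1,2]$. Let $f\in\mathcal F_d$, and let $x_1,\dots,x_N\in\Omega$ have residuals greater than $\delta$ and satisfy
$$
|f(x_i)-f(x_j)|\ge c\min\{\operatorname{res}(x_i),\operatorname{res}(x_j)\}^q\qquad(i\ne j).
$$
Then $N\le\delta^{1-q-\bar\theta+o(1)}$, uniformly in $f$.

*Proof.* Divide the points into $O(\Lambda)$ groups with residuals in $(u,2u]$, where $\delta\le u\le M$. Within a group, the values of $f$ are $cu^q$-separated. As $|f|\le\frac12$, the group has $O(\delta^{-q})$ points.

For a second bound, divide the group according to the face of $\Omega$ whose relative interior contains the point. There are at most $3^d$ faces, and a vertex contributes at most one point. By (F2), the gradient of $P_f$ along the face is at most $3u$ at these points, and their $P_f$-values are $cu^q/2$-separated. Lemma C.1 bounds the size of the group by
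$$
3^d(2D)^d\big(1+O(d\ell u^{1-q})\big)\le\delta^{1-q-\theta+o(1)}.
$$
Take the smaller bound and sum over the groups. ∎

**Theorem 5.2 (Optimality among Differentiable Decompositions).** For $\Omega\in\{\Omega_0,\mathbb R^d\}$, both $N_\rho$ and $N_{\rm fix}$ equal $\delta^{-1-\bar\theta+o(1)}$.

*Proof.* Write $H=H_\rho$. For $t\ge1$,
$$
f(x^{t-1})-f(x^t)\ge H(x^t)-H(x^{t-1})-\langle s^{t-1},x^t-x^{t-1}\rangle\ge\frac{\|s^t-s^{t-1}\|^2}{2L}\ge\frac{\operatorname{res}(x^t)^2}{2L}.
$$
The outer inequalities follow from the optimality of $x^t$ in the subproblem. The middle one is the standard inequality for a convex function with $L$-Lipschitz gradient. Proposition 5.1 with $q=2$ gives the upper bound, and Theorem 4.4 gives the lower bound. ∎

### 5.2 Acceleration by Adaptive Decompositions

In this subsection $\Omega=\mathbb R^d$. We first find a good descent segment and then traverse it by DCA steps.

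**Lemma 5.3 (Straight Descent for Cubics).** Let $P$ be a polynomial of degree at most three with $\nabla P(0)\ne0$. There are a unit vector $u$ and $h\in(0,\infty]$ such that $P(tu)$ is nonincreasing on $[0,h)$, and $\nabla P(hu)=0$ if $h<\infty$.

*Proof.* Suppose there is no ray from $0$ on which $P$ is nonincreasing. Then for each $u\ne0$, the polynomial $q_u(t)=\frac{d}{dt}P(tu)$ is negative at some $t_-<0$ and positive at some $t_+>0$.

Since $\deg q_u\le2$, it has exactly one root $t(u)$ in $(t_-,t_+)$. This root is simple, and it is the only real root at which $q_u'>0$. So $t(u)$ is smooth in $u$, and $P$ is nonincreasing on the segment from $0$ to $t(u)u$.

The function $u\mapsto P(t(u)u)$ is homogeneous of degree zero, so it attains its minimum. The choice $u=-\nabla P(0)$ shows that the minimum is below $P(0)$, so $t(u)\ne0$ at a minimizer. The gradient of this function is $t(u)\nabla P(t(u)u)$. Hence $\nabla P(t(u)u)=0$ at a minimizer. ∎

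**Lemma 5.4 (Prescribing a DCA Step).** Let $f\in\mathcal F_d$ and $g(t)=f(x+t(y-x))$. If $\max_{[0,1]}|g''|<-g'(1)$, then $f$ has a $C^2$ decomposition whose unique DCA step from $x$ ends at $y$.

*Proof.* Put $a=-g'(1)>0$ and $H_0(z)=\langle\nabla f(y),z-x\rangle^2/(2a)$. Then $\nabla H_0(x)=0$ and $\nabla H_0(y)=-\nabla f(y)$. On $[x,y]$, the second derivative of $f+H_0$ in the direction $y-x$ is $g''+a>0$.

Write $z=x+t(y-x)+z_\perp$ with $z_\perp\perp y-x$, and let $E(z)=(2t-1)^2+\|z_\perp\|^2/b^2$. For small $b>0$, that second derivative stays positive on the ellipsoid $\{E\le1+b\}$. Define the convex function
$$
H=H_0+K\|z_\perp\|^2+K\max\{E-1,0\}^3 .
$$
For large $K$, the Hessian of $G=f+H$ is positive definite on the ellipsoid, by compactness and a Schur complement. Outside it, $\nabla^2H\succeq3Kb^2\nabla^2E$, which dominates $\nabla^2f$ by (F1). Thus $G$ is strictly convex, and $\nabla G(y)=0=\nabla H(x)$. ∎

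**Theorem 5.5 (Exact Gain from Adaptation).** For $\Omega=\mathbb R^d$,
$$
N_{\rm ad}=\delta^{-1/3-\bar\theta+o(1)},
$$
and $C^2$ decompositions suffice for the upper bound.

*Proof.* The lower bound is Theorem 4.5. For the upper bound, let $x$ be the current point, with $\nu=\|\nabla f(x)\|>\delta$. Put $r=(\nu/(12M))^{1/3}<\frac12$.

*Choice of a segment.* Apply Lemma 5.3 to the cubic Taylor polynomial of $z\mapsto f(x+z)$ plus $Mr^2\|z\|^2$. This gives $u$ and $h$. Let $h_1=\min\{h,r\}$. The Taylor error in the gradient is at most $M\|z\|^3/6$, so
$$
\langle\nabla f(x+tu),u\rangle\le-Mr^2t\qquad(0\le t\le h_1).
$$
If $h_1=r$, then $f$ decreases by at least $Mr^4/2$. Otherwise $\|\nabla f(x+h_1u)\|\le3Mr^3=\nu/4$.

To make the descent strict, put $\tilde u=u-\delta^2\nabla f(x)/\nu$ and $g(t)=f(x+t\tilde u)$. By (F1),
$$
g'(t)\le-Mt(r^2-3\delta^2)-\delta^2\nu\le-\delta^3\qquad(0\le t\le h_1).
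$$
The endpoint moves by at most $\delta^2$. So the segment from $x$ to $x+h_1\tilde u$ either decreases $f$ by at least $Mr^4/4$, in which case we call it *long*, or ends with gradient norm at most $\nu/2$.

*Traversal by DCA.* By (F2), $g'$ is within $2\delta^4$, in the $C^1$ norm, of a polynomial $P$ of degree $O(\Lambda)$. Cut $[0,h_1]$ wherever $|P|$ or $|P'|$ crosses a level $2^i\delta^4$, $i\ge0$. This makes $O(\Lambda^2)$ cuts.

On each resulting interval $I$, the function $|P|\ge\delta^3/2$ varies by a factor of at most two. Either the same is true of $|P'|$, or $|P'|\le\delta^4$. In both cases $|I|\max_I|P'|\le2\min_I|P|$. After dividing each interval into four equal parts, we obtain $|I|\max_I|g''|<\min_I|g'|$ on every part. By Lemma 5.4, each part is one DCA step.

*Counting.* Repeat the construction until the gradient norm is at most $\delta$. The starting points of the long segments satisfy the hypothesis of Proposition 5.1 with $q=4/3$. Their number is therefore at most $\delta^{-1/3-\bar\theta+o(1)}$. At most $O(\Lambda)$ other segments occur consecutively, and every segment takes $O(\Lambda^2)$ steps. ∎

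### 5.3 The One-Dimensional Case

**Proposition 5.6 (Logarithmic Count on an Interval).** For $d=1$ and $\Omega=\Omega_0$, we have $N_{\rm fix}=O(\Lambda)$.

*Proof.* Choose $H''=\max\{-P_f'',0\}+\delta^2$. Then $0<G''-\max\{P_f'',0\}\le2\delta^2$. The DCA map is nondecreasing, so the iterates are monotone. A step that ends at an endpoint of $\Omega$ therefore ends at a fixed point, where the residual is zero. Every other step satisfies
$$
-f'(x^t)=\int_{x^t}^{x^{t+1}}G'',\qquad-f'(x^{t+1})=\int_{x^t}^{x^{t+1}}H''.
$$
Unless $P_f''$ changes sign within the step, one of these is at most $2\delta^2$ in absolute value. There are at most $D=O(\Lambda)$ sign changes. ∎

## 6 Conclusion

In dimension at least two, the decomposition of [1] has the best worst-case exponent among all fixed differentiable decompositions. With $C_\alpha$, $\gamma$ and $\rho$ held fixed, this exponent moves from $1$ to $2$ as the dimension grows. No such decomposition can therefore turn the linear convergence observed in [1] into a guarantee that is uniform over trained models. Without constraints, choosing a new decomposition at every step lowers the exponent by exactly $2/3$.

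These results are asymptotic and concern exactly solved subproblems. The hard models have clustered support vectors with strong cancellation, and we do not claim that they are typical. Theorem 5.5 counts iterations and does not bound the cost of finding the decompositions. We have not proved its upper bound when box constraints become active. For one fixed nondifferentiable decomposition with optimally chosen subgradients, our results place the exponent between $1/3+\bar\theta$ and $1+\bar\theta$ without determining it.

## Appendix

### A. Geometry of the Valley

*Proof of Lemma 4.1.* On the complex $m^{-2}$-neighborhood of $[-1,1]$, the polynomials $T_m$, $U_{m-1}$ and their derivatives of bounded order are bounded by $m^{O(1)}$. Their coefficient norms are $e^{O(m)}$.

(i) On $V$ we have $|z_j|=1+O(\omega)$. Induction over $i<k$ gives $|y_{j,i}-\cos(m^i\arg z_j)|\lesssim\omega$, and hence $|Z_j-(z_j/|z_j|)^B|\lesssim\omega$. In particular, $V$ lies within distance $\lesssim\omega$ of $[-1,1]^d$, which bounds the derivatives of $R$.

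The angles $\beta_j=\operatorname{Arg}(z_{j+1}z_j^{-B})$ satisfy $|\sin\beta_j|\lesssim\omega$. They vanish at $\xi^0$ and $V$ is connected, so $|\beta_j|\lesssim\omega$. Define
$$
\psi=Q\Big(\operatorname{Arg}z_1+\sum_{j<n}B^{-j}\beta_j\Big).
$$
Telescoping gives $e^{\mathrm i\psi}=z_n/|z_n|$. The derivatives of $\psi$, and hence those of $\tau$, are therefore bounded. This proves (i).

For (ii) and (iii), introduce independent variables $r=(r_j,r_{j,i},r_j^{\rm a},\dots)$, one for each component of $R$. Define $\hat\xi(\xi,r)$ by $\hat\zeta=\zeta$ and
$$
\hat z_j=z_j(1+r_j)^{-1/2},\qquad\hat y_{j,i}=y_{j,i}-r_{j,i}+T_m(\hat y_{j,i-1})-T_m(y_{j,i-1}),
$$
where $\hat y_{j,0}=\operatorname{Re}\hat z_j$. Put
$$
b_j=\arcsin\big(r_j^{\rm a}+R_j^{\rm a}(\hat\xi)-R_j^{\rm a}(\xi)\big),\qquad\Phi=\operatorname{Im}\Big(\hat z_1\exp\Big(\mathrm i\sum_{j<n}B^{-j}b_j\Big)\Big).
$$
At $r=0$ we have $\hat\xi=\xi$ and $b_j=0$. For $\xi\in V$ and $r=R(\xi)$ we have $\hat z_j=z_j/|z_j|$ and $Z_j(\hat\xi)=\hat z_j^B$. In that case $b_j=\beta_j$ and $Q\Phi=\tau$.

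Write these formulas in real coordinates and then complexify them. Let $\xi$ lie within $\Lambda^{-c}$ of $[-1,1]^d$ and let $\|r\|\le\Lambda^{-c}$, where $c$ is a large constant. Induction over $i$ gives $\|\hat\xi-\xi\|\lesssim\|r\|$ and $|b_j|\lesssim\|r\|$, with implied exponents independent of $c$. So $b_j$ and $\Phi$ are holomorphic and bounded on this domain.

(ii) Cauchy's estimates applied to $\beta_j=b_j(\xi,R(\xi))$ give $|D\beta_j\,h|\lesssim\|DR\,h\|+\omega\|h\|$. The identity
$$
B\,D\arg z_j=D\arg z_{j+1}-D\beta_j
$$
then controls all angular components of $h$, working backward from $D\arg z_n=D\psi$. The $DR_j$ control the radial components. The $DR_{j,i}$ control the $y$-components in at most $k$ steps, and $\zeta$ is itself part of $R$. Thus $\|h\|\lesssim\|DR\,h\|+|D\psi\,h|+\omega\|h\|$, and the last term can be absorbed.

(iii) Let $\Phi_q$ be the Taylor polynomial of $\Phi$ in $r$, of a fixed order $q$ with $\omega^{q-1}\le\delta^4$. Set $\tilde\tau(\xi)=Q\Phi_q(\xi,R(\xi))$.

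By the chain rule at $r=0$, each coefficient of $\Phi_q$ is a sum of $\lesssim1$ products with boundedly many factors. Each factor is a bounded constant, a coordinate, or a derivative of bounded order of $T_m$ or $U_{m-1}$ at a coordinate. This gives the bounds on the degree and on $\|\tilde\tau\|_1$.

On the complex $\omega$-neighborhood of $V$ we have $\|R\|\lesssim\omega$, so the Taylor remainder is $\lesssim\omega^{q+1}$. Cauchy's estimates give $\|\tilde\tau-\tau\|_{C^2(V)}\lesssim Q\omega^{q-1}$, as required. Finally, on $\operatorname{conv}V$ both $\|R\|$ and the coefficients of $\Phi_q$ are $\lesssim1$, so $|\tilde\tau|\lesssim Q$ there. ∎

### B. Approximation of Polynomials by Balanced Gaussian Sums

**Lemma B.1 (Balanced Gaussian Approximation).** Let $P$ have degree $O(m)$ and $\|P\|_1\le1$. There is a sum $g=\sum a_i\phi_{x_i}$, with $\delta^{-o(1)}$ centers in $\Omega_0$, such that
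$$
\sum a_i=0,\qquad\sum|a_i|\le\delta^{-o(1)},\qquad\|g(\kappa\,\cdot)-P\|_{C^2([-2,2]^d)}\le\delta^4 .
$$

*Proof.* Put $h=1/\Lambda$ and $K=\lceil\Lambda/\log^{3/2}\Lambda\rceil$. Then $\Lambda^{O(K)}=\delta^{-o(1)}$, while $\kappa^K$ is smaller than every fixed power of $\delta$. Let $Y(x)=(e^{hx}-1)/h$ and its inverse $X(y)=\log(1+hy)/h$ act coordinatewise. The function
$$
\exp\Big(\gamma\sum_iX(y_i)^2\Big)P(X(y)/\kappa)=\sum_\nu c_\nu y^\nu
$$
is holomorphic on the polydisc $|y_i|\le1/\Lambda$. It is bounded there by $S=\kappa^{-O(m)}=\delta^{-o(1)}$, so $|c_\nu|\le S\Lambda^{|\nu|}$. Define
$$
g_0(x)=\phi_0(x)\sum_{|\nu|\le K}c_\nu Y(x)^\nu .
$$
The untruncated series would give $P(x/\kappa)$, and there are at most $\Lambda^j$ indices of order $j$. For complex $|x_i|\le3\kappa$, the truncation error is therefore at most $2S\sum_{j>K}(4\Lambda^2\kappa)^j\le\delta^5$.

We have $\phi_0(x)e^{h\langle\nu,x\rangle}=e^{\gamma\|c\|^2}\phi_c(x)$ with $c=h\nu/(2\gamma)$, and $\|c\|=o(1)$ when $|\nu|\le2K$. Expanding the powers of $Y$ thus writes $g_0$ as a Gaussian sum with $\Lambda^{O(K)}$ centers in $\Omega_0$. The absolute values of its coefficients sum to at most $S\Lambda^{O(K)}$.

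To balance the coefficients, use $g_1=\phi_0\,Y(x_1)^{2K}$. Its coefficients sum to $h^{-2K}$ times the $2K$th forward difference, with step $h$, of $e^{t^2/(4\gamma)}$. This equals a value of the $2K$th derivative of that function, so it is at least $(2K)!/(K!(4\gamma)^K)\ge1$. Hence $g=g_0-\lambda g_1$ has coefficient sum zero for some $|\lambda|\le\delta^{-o(1)}$.

The absolute values of the coefficients of $g_1$ sum to at most $\Lambda^{O(K)}$, and $|g_1|\le2(4\kappa)^{2K}$ for $|x_i|\le3\kappa$. The total error there is thus at most $2\delta^5$. Cauchy's estimates in $\xi=x/\kappa$ complete the proof. ∎

### C. Near-Critical Values of Polynomials

The next lemma is a form of the quantitative Sard theorem [15, 16]. We include a proof to make the dependence on the dimension explicit.

**Lemma C.1 (Covering of Near-Critical Values).** Let $P$ be a polynomial on $\mathbb R^l$ of degree at most $D$, where $l,D\ge1$, and let $u,\ell>0$. The set $\{P(x):\|x\|\le\ell,\ \|\nabla P(x)\|\le u\}$ is covered by at most $(2D)^l$ intervals of total length at most $12\,l\,\ell u\,(2D)^l$.

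*Proof.* Put $g_0=\|\nabla P\|^2/u^2+\|x\|^2/\ell^2$. By Sard's theorem, some $a$ with $\|a\|\le1/\ell$ is a regular value of both $\nabla g_0$ and $(x,\lambda)\mapsto\nabla g_0(x)-\lambda\nabla P(x)$. Let $g=g_0-\langle a,\cdot\rangle$ and $A=\{g\le3\}$. The compact semialgebraic set $A$ contains all the points in question. On it, $\|x\|\le3\ell$ and $\|\nabla P\|\le2u$.

Each component of $A$ contains a local minimizer of $g$, which is a nondegenerate zero of $\nabla g$. By Bézout's theorem, $P(A)$ is a union of at most $(2D)^l$ intervals.

Let $c\in P(A)$ be other than one of the finitely many critical values of $P$. A minimizer of $g$ on $\{P=c\}$ lies in $A$. With its Lagrange multiplier, it gives a point on the smooth curve $\Gamma=\{(x,\lambda):\nabla g=\lambda\nabla P\}$.

For almost every $b$, the hyperplane $x_i=b$ meets $\Gamma$ transversally, and hence in at most $(2D)^l$ points, again by Bézout's theorem. Integrating over the part of $\Gamma$ above $A$ gives
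$$
|P(A)|\le\int|dP|\le2u\sum_{i=1}^l\int|dx_i|\le2u\cdot l\cdot6\ell\,(2D)^l .\qquad∎
$$
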